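# DAEs for Linear Inverse Problems: The Exact Minimax Recovery Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Dhaliwal and Hambrook proved a recovery guarantee for projected gradient descent in which a denoising auto encoder (DAE), or any other map, acts as an approximate projection onto the signal set. We determine the best guarantee that their hypotheses allow. For every number of calls to the map, the minimax recovery error is given exactly by a small convex program. A first-order method attains this error, and no algorithm, randomized or not, does better. We derive closed forms for the optimal linear rate and the optimal limiting error. We also show that, for a continuous map, the hypotheses force the signal set to have convex closure. Recovery is then possible for every restricted isometry constant below one.

## 1. Introduction

In a noiseless linear inverse problem we observe
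$$y=Ax,$$
where $A\in\mathbb R^{m\times N}$ is known and $x\in\mathbb R^N$ is to be recovered. When $m<N$, as in compressive sensing, inpainting and super-resolution, recovery needs a prior. Here the prior is a set $S$ containing $x$, available only through a map $f$ that approximately projects onto it. The matrix is assumed to scale squared distances in $S$ by factors between $\mu$ and $L$.

**Projection Priors.** For $L<2\mu$, projected gradient descent (PGD) with exact projections converges at the rate $\sqrt{L/\mu-1}$, however nonconvex $S$ is [2, 10]. Guarantees of this type also hold for generative priors [4] with computed or learned projections [13, 14].

**DAE Prior.** Dhaliwal and Hambrook [6] use a DAE as the projection in the iteration $x_{t+1}=f(x_t-\eta A^T(Ax_t-y))$, called DAE-PGD. They assume $\mu=1-\delta$, $L=1+\delta$, $\|A\|^2\le M$, and an approximate projection property with tolerance $\alpha$. Their main theorem states that
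$$\|x_T-x\|\le(2\gamma)^T\|x_0-x\|+\alpha\,\frac{1-(2\gamma)^T}{1-2\gamma},\qquad \gamma^2=\eta^2M(1+\delta)-2\eta(1-\delta)+1. \tag{1}$$

We ask for the smallest error that any method can guarantee under these hypotheses. Our contributions are as follows.

- We find the exact minimax error for every $T$ and all parameter values, and a method that attains it (Theorem 5).
- We show that, for $\delta<1/3$ and $M\ge1+\delta$, the optimal rate (at $\alpha=0$) and the optimal limiting error are
$$\min\Big\{\sqrt{\tfrac{2\delta}{1-\delta}},\ \tfrac{M}{1-\delta}-1\Big\}\qquad\text{and}\qquad\frac{\sqrt{2\delta(1+\delta)}}{1-3\delta}\,\alpha .$$
Whenever $\gamma<1/2$, a method with constant coefficients has rate at most $(2\gamma)^2/3$ and at most half the limiting error in (1) (Theorem 6).
- For continuous $f$, we show that DAE-PGD with $\eta=1$ has rate $\delta$ for every $\delta<1$ and every $M$. Moreover, $m+2$ calls to $f$ suffice for any desired accuracy (Theorem 7).

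## 2. Algorithm and Results

### 2.1 Notation

Norms are Euclidean or spectral, and $\mathbf 1$ is the all-ones vector. Fix $0<\mu<L\le M$, $\alpha\ge0$ and $r>0$. The setting of [6] is $\mu=1-\delta$ and $L=\min\{1+\delta,M\}$. Put
$$\theta_L=1-\frac\mu L,\quad \theta_M=1-\frac\mu M,\quad q_L=\sqrt{\frac L\mu-1},\quad q_M=\frac M\mu-1,\quad q=\min\{q_L,q_M\}.$$
If $L<2\mu$, that is $\theta_L<1/2$, put
$$d_\infty=\frac{\alpha}{1-2\theta_L},\qquad r_\infty=\sqrt{\theta_L}\,d_\infty .$$
Otherwise put $r_\infty=\infty$.

For $c\in\{L,M\}$, let $Q_c=I-A^TA/c$ and $G_c(z)=z-A^T(Az-y)/c$. Thus $G_c(z)-x=Q_c(z-x)$. When $\|A\|^2\le M$ we have $0\preceq Q_M\preceq I$, and we write $\langle u,v\rangle_M=\langle u,Q_Mv\rangle$, with seminorm $\|\cdot\|_M$.

### 2.2 Denoising Auto Encoder

A DAE is a network trained to send noisy signals back to clean ones. As in the theorem of [6], we treat it as a black box $f:\mathbb R^N\to S$. A *$T$-query method* receives $A$, $y$ and the parameters, evaluates $f$ at $T$ adaptively chosen points, and outputs a vector in $\mathbb R^N$. It may use randomness and unlimited computation.

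### 2.3 Algorithm

Our method keeps the latest projection $p_t$ and an affine combination $z_t$ of the points seen so far. It queries a mixture of two gradient steps of different lengths.

> **Algorithm 1.** Input: $y$, $A$, $f$, and real coefficients $(\tau_t,\lambda_t)_{t=1}^T$.
>
> 1. Set $z_0=p_0=0$.
> 2. For $t=1,\dots,T$:
>    - $w_t=(1-\tau_t)\,G_M(z_{t-1})+\tau_t\,G_L(p_{t-1})$
>    - $p_t=f(w_t)$
>    - $z_t=(1-\lambda_t)z_{t-1}+\lambda_tp_t$
> 3. Return $x_T=G_M(z_T)$.

By linearity, an iteration needs one product with $A$, one with $A^T$, and one call to $f$. If $\tau_t\equiv1$, the $p_t$ are the DAE-PGD iterates with $\eta=1/L$.

### 2.4 Theoretical Results

**Definition 1 (RIP$(S,\mu,L)$).** The matrix $A$ has this property if $\mu\|s-s'\|^2\le\|A(s-s')\|^2\le L\|s-s'\|^2$ for all $s,s'\in S$.

**Definition 2 (AP$(S,\alpha)$, [6]).** The map $f:\mathbb R^N\to S$ has this property if
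$$\|w-f(w)\|^2\le\|w-s\|^2+\alpha\|f(w)-s\|\qquad\text{for all }w\in\mathbb R^N,\ s\in S.$$

An *instance* is a tuple $(A,S,f,x)$, in any dimensions, that has both properties and satisfies $\|A\|^2\le M$, $x\in S$ and $\|x\|\le r$.

**Definition 3.** Let $\rho_0=r^2$. Define $R_T\ge0$ by letting $R_T^2$ be the supremum of $\rho_T$ over $\rho_t,\sigma_t\in\mathbb R$ and $D_t\ge0$ $(1\le t\le T)$ subject to
$$\begin{pmatrix}\rho_{t-1}-\rho_t&\sigma_t-\rho_t\\ \sigma_t-\rho_t&\theta_MD_t-\rho_t\end{pmatrix}\succeq0, \tag{P1}$$
$$D_t-\alpha\sqrt{D_t}\le2\sigma_t, \tag{P2}$$
$$2\sigma_t\le\theta_L(D_{t-1}+D_t)\qquad(t\ge2). \tag{P3}$$

This program is convex, the zero point is feasible, and (P1) makes $\rho_t$ nonincreasing. Hence $0\le R_T\le r$. In the worst instances, $D_t$ will be the squared error of the $t$-th answer of $f$, and $\rho_t$ the squared uncertainty that remains after it.

Write $d_t=\sqrt{D_t}$ and $\psi(d)=(d^2-\alpha d)/2$. Call a feasible point *regular* if
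$$d_1\ge\dots\ge d_T\ge\alpha,\qquad \sigma_t=\psi(d_t)\ \text{ for all }t,\qquad \rho_T\ge\min\{r,r_\infty\}^2 .$$

**Lemma 4.**

(a) The program is strictly feasible. If $q<1$, then $R_T\ge q^Tr$.

(b) Every feasible point can be replaced by a regular one without decreasing $\rho_T$.

(c) Given a feasible point, define the symmetric matrix $K$, indexed by $0,\dots,T$, by $K_{00}=r^2$, $K_{tt}=\theta_MD_t$ and $K_{it}=\sigma_t$ for $0\le i<t$. Then $K\succeq\rho_T\mathbf 1\mathbf 1^T$.

*Proof.* (a) For $0<c<1$ take $\rho_t=c^{2t}r^2$, $\sigma_t=c\rho_{t-1}$ and $D_t=2\sigma_t$. Then (P2) holds, and (P3) is equivalent to $c\le q_L$. The matrix in (P1) has a positive first entry and determinant
$$2\rho_{t-1}^2\,c(1-c)\big(\theta_M(1+c)-c\big),$$
which is nonnegative exactly when $c\le q_M$. Taking $c=q$ gives the bound. Taking $c<\min\{q,1\}$ and then increasing each $\sigma_t$ slightly makes all constraints strict.

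(b) The function $\psi$ is strictly increasing on $[\alpha,\infty)$, and
$$2\big(\psi(d)-\theta_Ld^2\big)=d\big((1-2\theta_L)d-\alpha\big). \tag{2}$$
In particular $\psi(d_\infty)=r_\infty^2$ when $L<2\mu$.

Suppose $r\le r_\infty$, and choose $d\ge\alpha$ with $\psi(d)=r^2$. By (2), $r^2\le\theta_Ld^2$. So the point $d_t=d$, $\sigma_t=\rho_t=r^2$ is regular and optimal.

Suppose $r>r_\infty$. The point $d_t=d_\infty$, $\sigma_t=\rho_t=r_\infty^2$ is regular, so we need only treat feasible points with $\rho_T\ge r_\infty^2$. Replace $\sigma_t$ by $\max\{\sigma_t,r_\infty^2\}$. Then replace $d_t$ by the solution $d\ge d_\infty$ of $\psi(d)=\sigma_t$. By (P2), no $d_t$ decreases.

In (P1), the off-diagonal entry does not grow in absolute value and the diagonal does not decrease. Constraint (P3) persists if $\sigma_t$ is unchanged, and otherwise holds because $2r_\infty^2=2\theta_Ld_\infty^2$. Finally, (P3) and (2) give $\theta_LD_{t-1}\ge2\psi(d_t)-\theta_LD_t\ge\theta_LD_t$.

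(c) Given $\pi\in\mathbb R^{T+1}$, let $\Pi_t=\pi_0+\dots+\pi_t$. Testing (P1) on $(\Pi_{t-1},\pi_t)$ gives
$$\rho_t\Pi_t^2\le\rho_{t-1}\Pi_{t-1}^2+2\sigma_t\Pi_{t-1}\pi_t+\theta_MD_t\pi_t^2 .$$
Summing over $t$ gives $\rho_T\Pi_T^2\le\pi^TK\pi$. ∎

**Theorem 5 (exact minimax error).** Let $T\ge1$.

(i) There are coefficients, depending only on $(\mu,L,M,\alpha,r,T)$, for which Algorithm 1 satisfies $\|x_T-x\|\le R_T$ on every instance.

(ii) For every $\varepsilon>0$ there is a matrix $A$ with the following property. For every $T$-query method, there is an instance with this matrix on which the error exceeds $R_T-\varepsilon$ with probability at least $1-\varepsilon$.

**Proof of Theorem 5(i).** By Lemma 4(a), Slater's condition holds. Therefore there is no duality gap and the dual optimum is attained [5, §5.9]. Let
$$Z_t=\begin{pmatrix}a_t&h_t\\h_t&c_t\end{pmatrix}\succeq0,\qquad\beta_t\ge0,\qquad\omega_t\ge0$$
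be optimal multipliers for (P1), (P2) and (P3). Set $\omega_1=0$ and $a_{T+1}=1$.

The Lagrangian is at most $R_T^2$ for all $\rho$, $\sigma$ and $D\ge0$. Its coefficients on the free variables $\rho_t$ and $\sigma_t$ must vanish, so
$$a_{t+1}=a_t+2h_t+c_t,\qquad \beta_t=\omega_t-h_t .$$
What remains is the following inequality, valid for all $D_1,\dots,D_T\ge0$:
$$a_1r^2+\sum_{t=1}^T\Big[c_t\theta_MD_t+\omega_t\theta_L(D_{t-1}+D_t)-\beta_t\big(D_t-\alpha\sqrt{D_t}\big)\Big]\le R_T^2. \tag{3}$$
If $\beta_t=0$, letting $D_t\to\infty$ in (3) shows that $\omega_t=0$, and hence $h_t=0$. Choose
$$\tau_t=\omega_t/\beta_t,\qquad\lambda_t=(h_t+c_t)/a_{t+1},$$
where a quotient with zero denominator is taken to be $0$.

Run Algorithm 1 on an instance. Put $u_t=p_t-x$, $v_t=z_t-x$ and $D_t=\|u_t\|^2$. For $t\ge1$, the AP property and the lower RIP bound give
$$D_t-\alpha\sqrt{D_t}\le2\langle w_t-x,u_t\rangle,\qquad\|u_t\|_M^2\le\theta_MD_t. \tag{4}$$
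For $u\in S-S$ we have $0\le\langle u,Q_Lu\rangle\le\theta_L\|u\|^2$. Applying this to $u_{t-1}$, $u_t$ and $u_t-u_{t-1}$ gives
$$2\langle Q_Lu_{t-1},u_t\rangle\le\theta_L(D_{t-1}+D_t)\qquad(t\ge2). \tag{5}$$
Our choice of $\tau_t$ ensures that $\beta_t(w_t-x)=\omega_tQ_Lu_{t-1}-h_tQ_Mv_{t-1}$. Taking the inner product with $2u_t$ and using (4) and (5), we get
$$2h_t\langle v_{t-1},u_t\rangle_M\le\omega_t\theta_L(D_{t-1}+D_t)-\beta_t\big(D_t-\alpha\sqrt{D_t}\big). \tag{6}$$

By Cauchy–Schwarz, $(\mathbf 1^TZ_t\xi)^2\le a_{t+1}\,\xi^TZ_t\xi$ for $\xi\in\mathbb R^2$. Apply this to each pair of corresponding coordinates of $Q_M^{1/2}v_{t-1}$ and $Q_M^{1/2}u_t$. Since $v_t=(1-\lambda_t)v_{t-1}+\lambda_tu_t$, we obtain
$$a_{t+1}\|v_t\|_M^2\le a_t\|v_{t-1}\|_M^2+2h_t\langle v_{t-1},u_t\rangle_M+c_t\|u_t\|_M^2. \tag{7}$$
If $a_{t+1}=0$, then (7) holds because $Z_t\succeq0$.

Sum (7) over $t$, and use (4), (6) and $\|v_0\|_M\le r$. This bounds $\|v_T\|_M^2$ by the left side of (3). Hence $\|x_T-x\|=\|Q_Mv_T\|\le\|v_T\|_M\le R_T$. ∎

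**Proof of Theorem 5(ii).** We may assume $\varepsilon<R_T$. We build a chain of points that ends at the signal, such that each query reveals at most one new point.

*Step 1: leaving some slack.* Mixing a nearly optimal point with a strictly feasible one gives a strictly feasible point with $\rho_T>(R_T-\varepsilon)^2$. It stays feasible for sufficiently close parameters $\mu<\mu'<L'<L$ and $r'<r$, with $M$ and $\alpha$ unchanged. By Lemma 4(b), the primed program has a regular point with $\rho_T=R^2$ and $R>R_T-\varepsilon$. Fix this point and its matrix $K$. By (P1), every $D_t$ is positive.

*Step 2: the chain.* Let $H=H_1\oplus H_0$, where both summands have dimension $n\ge2T+3$. The ambient space is $H\times H$, and we identify $H$ with the first factor. Put $\nu=(\mu+L)/2$ and define
$$A(g+b,\,u')=(\sqrt M\,g,\ \sqrt\nu\,u')\qquad(g\in H_1,\ b\in H_0,\ u'\in H).$$
Then $\|A\|^2=M$.

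By Lemma 4(c), there are $b_0',\dots,b_T'\in H_0$ with Gram matrix $K-R^2\mathbf 1\mathbf 1^T$. Take orthonormal $e_0,\dots,e_{T+1}\in H_0$ orthogonal to them. The vectors $b_t=b_t'-Re_0$ have Gram matrix $K$. Take orthogonal $g_1,\dots,g_T\in H_1$ with $\|g_t\|^2=\mu'D_t/M$.

Set $u_t=g_t+b_t$ for $1\le t\le T$. Also set $u_{T+1}=0$ and $d_{T+1}=D_{T+1}=\sigma_{T+1}=0$. Then $\|u_t\|=d_t$, and for $1\le i<k\le T+1$,
$$\|u_i-u_k\|^2=D_i+D_k-2\sigma_k,\qquad\|A(u_i-u_k)\|^2=\mu'(D_i+D_k)>0 .$$
Regularity and (P3) give $0\le2\sigma_k\le(1-\mu'/L')(D_i+D_k)$. So the $u_t$ are distinct, and $A$ satisfies the RIP on them with constants $\mu',L'$. Define
$$s_t=u_t-b_0+\sqrt{t\zeta}\,e_t\qquad(1\le t\le T+1),$$
with $\zeta>0$ so small that $\|s_{T+1}\|\le r$ and the RIP holds on these points with constants $\mu,L$. Since $\sigma_t=\psi(d_t)$,
$$\|s_t\|^2-\alpha d_t=r'^2+t\zeta. \tag{8}$$

Let $E_t$ be the span of the vectors $g_i$ and $b_i-b_0+\sqrt{i\zeta}\,e_i$ for $1\le i\le t$. It contains $s_1,\dots,s_t$, and
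$$s_k-s_l\perp E_t\quad(k,l>t),\qquad\operatorname{dist}(s_{T+1},E_T)\ge R. \tag{9}$$
The first claim holds because $\langle u_k,g_i\rangle=0$ and $\langle u_k,b_i-b_0\rangle=\sigma_k-\sigma_k=0$ for $i<k$. The second holds because $e_0\perp E_T$ and $\langle s_{T+1},e_0\rangle=R$.

*Step 3: points that absorb large queries.* Let $C=\max_t\max\{\|s_t\|,d_t\}$. For $\Lambda\ge1$ put
$$W=\{(z,\Lambda z),\ (0,2\Lambda z):\ z\in H,\ \|z\|=4C\}.$$
For an orthogonal map $U=U_1\oplus U_0$ of $H_1\oplus H_0$, let
$$S=W\cup\{Us_1,\dots,Us_{T+1}\},\qquad x=Us_{T+1}.$$
Since $x\in H_0$, we have $y=0$ for every $U$.

Let $(u,u')$ be a nonzero difference of two points of $S$, at least one of them in $W$. If both lie on the same sphere of $W$, then $\|u\|\le\|u'\|/\Lambda$. Otherwise $\|u\|\le5C$ and $\|u'\|\ge4C\Lambda$. In all cases $\|u\|\le2\|u'\|/\Lambda$, so
$$\frac{\nu}{1+4/\Lambda^2}\le\frac{\|A(u,u')\|^2}{\|(u,u')\|^2}\le\nu+\frac{4M}{\Lambda^2}.$$
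Fix $\Lambda$ so large that RIP$(S,\mu,L)$ holds. None of $\zeta$, $C$ and $\Lambda$ depends on $n$ or $U$.

*Step 4: the map.* Let $\chi=0$ on $W$ and $\chi(Us_t)=d_t$. This function is 1-Lipschitz on $S$. Indeed, $|d_i-d_k|\le\|u_i-u_k\|\le\|s_i-s_k\|$, and $W$ is at distance at least $4C$ from the chain. Let $f(w)$ minimize
$$J_w(s)=\|s\|^2-\alpha\chi(s)-2\langle w,s\rangle$$
over $S$. To break ties, fix a measurable minimizer $o(w)$ over $W$, and take the first minimizer in the list $o(w),Us_1,\dots,Us_{T+1}$. For $s\in S$,
$$\|w-f(w)\|^2-\|w-s\|^2\le\alpha\big(\chi(f(w))-\chi(s)\big)\le\alpha\|f(w)-s\|.$$
Thus $(A,S,f,x)$ is an instance.

For $w=(u,u')$ we have
$$\max_{s\in W}\langle w,s\rangle=4C\max\{\|u+\Lambda u'\|,\,2\Lambda\|u'\|\}\ge2C\|w\|.$$
Therefore $J_w(o(w))\le64C^2\Lambda^2-4C\|w\|$, while $J_w(Us_t)\ge-2C\|w\|$ by (8). So $f(w)=o(w)$ whenever $\|w\|\ge\Gamma:=32C\Lambda^2$.

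*Step 5: a random rotation.* Let $U_1,U_0$ be independent and Haar distributed, and fix the random seed of the method. Each $E_t$ is a sum of subspaces of $H_1$ and $H_0$, each of dimension at most $T$. Let $\xi\in H$ be orthogonal to $E_t$. Given $U|_{E_t}$, the two components of $U\xi$ are independent and uniform on spheres in subspaces of dimension at least $n-T$. Hence, for any $w$ determined by $U|_{E_t}$,
$$\mathbb E\big[\langle w,U\xi\rangle^2\ \big|\ U|_{E_t}\big]\le\frac{\|w\|^2\|\xi\|^2}{n-T}. \tag{10}$$

Consider the *truncated run*, in which the $t$-th query $w_t$ is answered from the list $o(w_t),Us_1,\dots,Us_t$ only. In this run $w_t$ is determined by $U|_{E_{t-1}}$, and the output $\hat x$ by $U|_{E_T}$.

By Step 4 and (8), the truncated answer can differ from $f(w_t)$ only if $\|w_t\|<\Gamma$ and $2\langle w_t,U(s_k-s_t)\rangle>\zeta$ for some $k>t$. By (9), (10) and Markov's inequality, the true and truncated runs coincide except with probability at most
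$$\frac{16T^2C^2\Gamma^2}{\zeta^2(n-T)} .$$

Let $\xi$ be the component of $s_{T+1}$ orthogonal to $E_T$. Then $\hat x-x=v-U\xi$, where $v$ is determined by $U|_{E_T}$. By (9),
$$\|\hat x-x\|^2\ge R^2-\langle v/\|v\|,U\xi\rangle^2,$$
where the last term is read as $0$ if $v=0$. By (10), that term has mean at most $r^2/(n-T)$.

All these estimates are uniform in the method and its seed. So for large $n$ the true error exceeds $R_T-\varepsilon$ with probability at least $1-\varepsilon$ over $U$ and the seed. By averaging, some fixed $U$ has the same property. ∎

Part (i) uses the AP inequality only at the $T$ query points and only with $s=x$. Part (ii) shows that assuming it everywhere does not help. We next make the bound explicit.

**Theorem 6 (closed forms).**

(a) If $M<2\mu$, then Algorithm 1 with $\tau_t\equiv0$ and $\lambda_t\equiv M/\mu$ satisfies
$$\|x_T-x\|\le q_M^T\|x\|+\big(1-q_M^T\big)\frac{\sqrt{\theta_M}}{1-2\theta_M}\,\alpha .$$

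(b) If $L<2\mu$, then for $1\le k\le T$,
$$\max\big\{q^Tr,\ \min\{r,r_\infty\}\big\}\le R_T\le\sqrt{\theta_L+\frac{\theta_M-\theta_L}{k}}\ \Big(2\sqrt{\theta_M}\,q_L^{T-k}\,r+d_\infty\Big).$$
Consequently $R_T\to\min\{r,r_\infty\}$. For $\alpha=0$ we have $R_T=q_M^Tr$ when $q_M\le q_L$, and $q_L^Tr\le R_T\le2q_L^{T-1}r$ otherwise.

(c) If $L\ge2\mu$, then $R_T=r$ for all $T$.

**Proof of Theorem 6.** (a) Write $\theta=\theta_M$ and $\lambda=1+q_M=1/(1-\theta)$, so that $q_M=\theta\lambda$. In the notation of the proof of Theorem 5(i), $v_t=-q_Mv_{t-1}+\lambda u_t$. We claim that
$$\|v_t\|_M\le q_M\|v_{t-1}\|_M+\lambda\sqrt\theta\,\alpha. \tag{11}$$
Let $\ell=\|u_t\|_M/\sqrt\theta$, so that $\ell\le\|u_t\|$. If $\ell\le\alpha$, then (11) follows from the triangle inequality.

Otherwise (4) gives $2\langle v_{t-1},u_t\rangle_M\ge\ell^2-\alpha\ell$. Put $v'=v_{t-1}+\frac{\alpha}{2\theta\ell}u_t$. Then $2\langle v',u_t\rangle_M\ge\ell^2$, and so
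$$\|-q_Mv'+\lambda u_t\|_M^2\le q_M^2\|v'\|_M^2-q_M\lambda\ell^2+\lambda^2\theta\ell^2=q_M^2\|v'\|_M^2 .$$
Since $\|v'-v_{t-1}\|_M=\alpha/(2\sqrt\theta)$, we get $\|v_t\|_M\le q_M\|v_{t-1}\|_M+q_M\alpha/\sqrt\theta$, which is (11). Iterate (11), and use $\lambda/(1-q_M)=1/(1-2\theta)$ and $\|x_T-x\|\le\|v_T\|_M$.

(b), (c) The lower bounds follow from Lemma 4(a) and (b). For the upper bound in (b), take a regular point. Since $K\succeq0$, we have $\psi(d_1)=\sigma_1\le r\sqrt{\theta_M}\,d_1$. Hence $d_1\le d_\infty+2\sqrt{\theta_M}\,r$.

With $c=\alpha/(2-2\theta_L)$, constraints (P2) and (P3) give
$$d_t\le c+\sqrt{c^2+q_L^2d_{t-1}^2}. \tag{12}$$
As a function of $d_{t-1}$, the right side is increasing, is $q_L$-Lipschitz, and fixes $d_\infty$. Therefore $d_t\le d_\infty+2\sqrt{\theta_M}\,q_L^{t-1}r$.

Apply Lemma 4(c) to the uniform weights on the last $k$ indices. By monotonicity of $D_t$ and (P3),
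$$\rho_T\le\Big(\frac{\theta_M}{k}+\Big(1-\frac1k\Big)\theta_L\Big)D_{T-k+1}.$$
This proves the upper bound. The limit follows by taking $k=\lceil T/2\rceil$ and using $R_T\le r$. For $\alpha=0$ and $q_M\le q_L$, part (a) and Theorem 5(ii) give $R_T\le q_M^Tr$. In the remaining case take $k=1$. ∎

We now compare with (1). Minimizing over $\eta$ gives
$$\gamma^2\ge1-\frac{(1-\delta)^2}{M(1+\delta)}\ge\theta_M .$$
So (1) contracts only if $M<\frac43(1-\delta)$, whereas Theorem 6(b) allows every $M$. When $\gamma<1/2$, the recursion (11) has factor $q_M\le(2\gamma)^2/3$ in place of $2\gamma$, and additive term at most $\frac43\gamma\alpha$ in place of $\alpha$. Its limiting error is at most $\gamma\alpha/(1-2\gamma^2)$.

Next consider the rate $q_L$ of [2], [10, Theorem 1] and [13, Theorem 1]. Theorem 6 shows that it can be improved exactly when $M<\mu(1+q_L)$. For $M=L$, the optimal rate is $q_L^2$. Under AP$(S,\alpha)$, the standard PGD argument amounts to (4) and (5) with $\tau_t\equiv1$. It yields (12), whose limit is $d_\infty$. The optimal limiting error is smaller by the factor $\sqrt{\theta_L}$, for every $M$.

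The maps in our lower bound are discontinuous, as are nearest-neighbor maps and hard thresholding. For continuous maps, which include the DAEs of [6], the same hypotheses give much more.

**Theorem 7 (continuous maps).** Let $f$ be continuous and satisfy AP$(S,\alpha)$. Let $A$ satisfy RIP$(S,\mu,L)$, with no restriction on $L/\mu$ or $\|A\|$, and let $x\in S$.

(a) The closure $\bar S$ is convex.

(b) Let $0<\eta<2/L$ and $c=\max\{|1-\eta\mu|,|1-\eta L|\}$. Then DAE-PGD started at $x_0\in S$ satisfies
$$\|x_T-x\|\le c^T\|x_0-x\|+\frac\alpha2\cdot\frac{1-c^T}{1-c}.$$
For any other starting point, the bound applies from $x_1$ onward.

(c) For every $\varepsilon>0$, a deterministic method achieves error at most $\varepsilon$ with at most $m+2$ queries.

**Proof of Theorem 7.** (a) Suppose a convex combination $v=\sum_i\pi_is_i$ of points of $S$ lies outside $\bar S$. For $\varrho>0$, the map
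$$w\mapsto v+\varrho\,\frac{v-f(w)}{\|v-f(w)\|}$$
sends the closed ball of radius $\varrho$ about $v$ continuously into itself. By Brouwer's theorem it has a fixed point $w$. Let $\ell=\|v-f(w)\|\ge\operatorname{dist}(v,S)>0$, so that $\|w-f(w)\|=\varrho+\ell$. Averaging the AP inequality over the $s_i$ gives
$$(\varrho+\ell)^2\le\varrho^2+\alpha\ell+\sum_i\pi_i\big(\|v-s_i\|^2+\alpha\|v-s_i\|\big).$$
Thus $(2\varrho-\alpha)\ell$ stays bounded as $\varrho\to\infty$, a contradiction.

(b) The AP inequality extends to $s\in\bar S$. Let $p=f(w)$, take $s=p+t(x-p)$, and let $t\downarrow0$. This gives
$$\|p-x\|^2\le\langle w-x,p-x\rangle+\tfrac\alpha2\|p-x\|. \tag{13}$$
The set $\bar S-\bar S$ is convex and symmetric, so every vector in its span $V$ is a multiple of one of its elements. The RIP bounds therefore hold on all of $V$. In particular $\dim V\le m$, and the bilinear form of $I-\eta A^TA$ has norm at most $c$ on $V$. Now (13) gives $\|x_{t+1}-x\|\le c\|x_t-x\|+\alpha/2$.

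(c) Make one arbitrary query. At each later stage, let $F$ be the affine hull of the answers so far, and let $\hat x$ minimize $\|Az-y\|$ over $F$. Put $g=A^T(y-A\hat x)$ and query $p=f(\hat x+\kappa g)$, where $\kappa>1/(4\mu)$ is fixed. If $p\notin F$, continue. This happens at most $\dim V\le m$ times.

If $p\in F$, return $\hat x$. Put $e=\|\hat x-x\|$ and $d=\|p-x\|$. Since $g\perp p-\hat x$, we have $\langle g,x-p\rangle=\|A(x-\hat x)\|^2\ge\mu e^2$. By (13),
$$\kappa\mu e^2\le(e+\alpha/2)d-d^2\le(e+\alpha/2)^2/4 .$$
Hence $e\le\alpha/(4\sqrt{\kappa\mu}-2)$, which is at most $\varepsilon$ for large $\kappa$. ∎

Theorem 7 also shows how strong the global AP assumption is: no continuous network satisfies it when $\bar S$ is nonconvex. For such a network the applicable results are Theorems 5(i) and 6(a), which need the inequality only at the query points.

## 3. Examples

We ran no experiments. The table evaluates the formulas above for large $r$. Each entry gives the linear rate at $\alpha=0$, followed by the limiting error.

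| $\delta$ | $M$ | Bound (1), best $\eta$ | PGD bound (12) | Optimal |
|---|---|---|---|---|
| 0.05 | 1.05 | $0.852,\ 6.75\alpha$ | $0.324,\ 1.24\alpha$ | $0.105,\ 0.38\alpha$ |
| 0.2 | 1.2 | no contraction | $0.707,\ 3\alpha$ | $0.5,\ 1.73\alpha$ |
| 0.05 | 20 | no contraction | $0.324,\ 1.24\alpha$ | $0.324,\ 0.38\alpha$ |

In the first two rows, the method of Theorem 6(a) attains both optimal values without knowing $\alpha$, $r$ or $T$.

## 4. Related Work

**Projection Priors.** The closest guarantees are those of Beck and Teboulle [2], Blumensath [3], and Golbabaee and Davies [10]. Inequality (5) is a form of the standard estimate in this line of work. Hesse, Luke and Neumann [11] specialize it to alternating projections for sparse vectors, obtaining the rate $\sqrt{q_M}$ in our notation. Over-relaxation, used in Theorem 6(a), is classical; see [1] for its optimal tuning on subspaces.

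**Generative Priors and DAEs.** Shah and Hegde [14] and Raj et al. [13] analyze PGD on the range of a generator. Traonmilin et al. [15] and Joundi et al. [12] assume instead that the projection is restricted Lipschitz. For exact projections onto general sets, the bound of [15] gives the rate $2\sqrt{\theta_M}$ under our hypotheses. We know of no earlier determination of the minimax error in this setting.

**Proof Techniques.** Reading a method off the multipliers of a convex program, and a hard instance off its solution, follows the performance estimation approach to convex minimization [7, 8, 9]. Hiding a chain by a random rotation is a standard lower-bound device [17]. Theorem 7(a) extends the Bunt–Motzkin theorem on the convexity of Chebyshev sets, and its fixed-point argument is adapted from Vlasov [16].

## 5. Conclusion

We replaced the guarantee of [6] by the exact minimax error under the same hypotheses, attained at the per-iteration cost of PGD. The lower bound is a worst case over matrices and dimensions, so particular matrices, structured sets or small dimensions may allow more. The optimal coefficients require the problem parameters, and the output need not lie in $S$. Like the theorem of [6], our results concern noiseless measurements. We leave the exact error with measurement noise open.

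## References

[1] H. Bauschke, J. Bello Cruz, T. Nghia, H. Phan, X. Wang. Optimal rates of convergence of matrices with applications. arXiv:1407.0671.

[2] A. Beck, M. Teboulle. A linearly convergent algorithm for solving a class of nonconvex/affine feasibility problems. In *Fixed-Point Algorithms for Inverse Problems in Science and Engineering*, 2011.

[3] T. Blumensath. Sampling and reconstructing signals from a union of linear subspaces. *IEEE Trans. Inf. Theory*, 2011.

[4] A. Bora, A. Jalal, E. Price, A. Dimakis. Compressed sensing using generative models. *ICML*, 2017.

[5] S. Boyd, L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

[6] J. Dhaliwal, K. Hambrook. DAEs for linear inverse problems: improved recovery with provable guarantees. arXiv:2101.05130.

[7] Y. Drori, A. Taylor. Efficient first-order methods for convex minimization: a constructive approach. *Math. Program.*, 2020.

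[8] Y. Drori, A. Taylor. On the oracle complexity of smooth strongly convex minimization. *J. Complexity*, 2022.

[9] Y. Drori, M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.*, 2014.

[10] M. Golbabaee, M. Davies. Inexact gradient projection and fast data driven compressed sensing. arXiv:1706.00092.

[11] R. Hesse, D. R. Luke, P. Neumann. Alternating projections and Douglas–Rachford for sparse affine feasibility. arXiv:1307.2009.

[12] A. Joundi, Y. Traonmilin, J.-F. Aujol. From sparse recovery to plug-and-play priors, understanding trade-offs for stable recovery with generalized projected gradient descent. arXiv:2512.07397.

[13] A. Raj, Y. Li, Y. Bresler. GAN-based projector for faster recovery with convergence guarantees in linear inverse problems. arXiv:1902.09698.

[14] V. Shah, C. Hegde. Solving linear inverse problems using GAN priors: an algorithm with provable guarantees. *ICASSP*, 2018.

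[15] Y. Traonmilin, J.-F. Aujol, A. Guennec. Towards optimal algorithms for the recovery of low-dimensional models with linear rates. arXiv:2410.06607.

[16] L. P. Vlasov. Chebyshev sets in Banach spaces. *Soviet Math. Dokl.*, 1961.

[17] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
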